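# Optimal Experiments for Nondeterministic Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Beckers (2025b) shows that the results of all experiments determine a nondeterministic causal model, up to edges on which no equation depends. I determine how many of those experiments are needed. If the variables have $q_1,\dots,q_n$ values, the worst-case answer is exactly $\prod q_i-\prod(q_i-1)$ per context, in place of $\prod(q_i+1)$. For binary variables this is one experiment for each proper subset of the variables. If each variable has at most $d$ parents, interventions on $d$ variables suffice, and the number used has the optimal leading term. A learner who knows nothing about the causal order attains the exact bound on all deterministic models. It does so on all nondeterministic models under a mild condition on the signature, and comes within an additive $n^3/2$ otherwise. Finally, finding the actual causes in one world of a deterministic model costs as many experiments, in the worst case, as learning the whole model.

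**Keywords:** nondeterminism; causal discovery; interventions; actual causation

## 1. Introduction

Beckers (2025a) generalizes structural causal models by allowing an equation to leave several values open. In (Beckers, 2025b) he bases a definition of actual causation on an idealized account of how such models are discovered. The central result of that account, his Theorem 12, reconstructs a *default model* from what is possible under interventions. It assumes that every intervention has been performed in every context, often enough for all of its outcomes to appear. With $n$ binary variables this means $3^n$ experiments per context, however sparse the model is.

I here obtain the same conclusion from as few experiments as possible. For binary variables, $2^n-1$ experiments per context identify any model, and some models need that many. Among models with at most $d$ parents per variable, $\sum_{k\le d}\binom nk$ experiments suffice, none of which sets more than $d$ variables. The results cover arbitrary finite ranges and assume neither faithfulness nor a known causal order.

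The closest earlier work is by Akutsu et al. (2003), who study deterministic Boolean networks, possibly with cycles. They place the number of experiments between $2^{n-1}$ and $n2^{n-1}$. For acyclic networks of in-degree $d$ and interventions of bounded size, they obtain the order $n^d$. For acyclic networks, the results below replace the first pair of bounds by the exact value $2^n-1$, and supply the leading constant when at most $d$ variables may be set. Barbero (2023) studies which nondeterministic laws can be described by interventionist formulas, with axiomatization as his aim.

Other work counts experiments under different assumptions. Eberhardt et al. (2005) and Mazaheri et al. (2026) recover a graph under forms of faithfulness. Acharya et al. (2018) learn sparse probabilistic models from logarithmically many interventions, each of which may set a large share of the variables. Khanzadeh et al. (2026) certify agreement between candidate models whose parent sets are given.

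Section 2 fixes the framework and Section 3 explains the idea informally. I then construct the identifying experiments (Sec. 4), show that they are optimal (Sec. 4.1), and show how to find them without knowing the model (Sec. 5). Section 6 draws the consequence for actual causation. All proofs are in the Appendix.

## 2. Nondeterministic Structural Causal Models

A signature consists of finitely many exogenous variables $\mathcal U$ and $n\ge1$ endogenous variables $\mathcal V$. Each variable $X$ has $q_X\ge2$ values, which I identify with the integers modulo $q_X$. A *context* $u$ assigns values to $\mathcal U$, a *state* $w$ assigns values to $\mathcal V$, and a pair $(u,w)$ is a *world*. The number of contexts is $c$, so $c=1$ if $\mathcal U=\emptyset$.

**Definition 1** (Beckers, 2025b). A *model* $M$ consists of a directed acyclic graph on the variables and, for each $Y\in\mathcal V$, a function $f_Y$ from the values of the parents of $Y$ to nonempty sets of values of $Y$. It is *deterministic* if all these sets are singletons.

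I view $f_Y$ as a function $f_Y(u,w)$ of the whole world. Two models are *equivalent* if they have the same functions. The *dependence graph* has an edge $X\to Y$ whenever changing $X$ alone can change $f_Y$. It is a subgraph of the model's graph, and by convention the two coincide for deterministic models.

Parents, ancestors and sinks refer to the dependence graph restricted to $\mathcal V$. The set of strict ancestors of $Y$ is $An(Y)$. An *order for* $M$ is a linear order of $\mathcal V$ in which parents precede their children. For $0\le d\le n-1$, the class $\mathcal M_d$ contains the models in which every variable has at most $d$ parents. Thus $\mathcal M_{n-1}$ contains all models.

### 2.1. Experiments and Identification

**Definition 2.** An *experiment* $(u,A\leftarrow x)$ consists of a context and an assignment to a set $A\subseteq\mathcal V$. Its *size* is $|A|$, and the variables outside $A$ are *free*. Its *outcomes* in $M$ are the states $w$ with $w_A=x$ and $w_Y\in f_Y(u,w)$ for all free $Y$. Two models *agree* on an experiment if it has the same outcomes in both. A family of experiments *identifies* $M$ in a class if every model of the class that agrees with $M$ on the family is equivalent to $M$.

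In Beckers's language, $(M,u)\models\langle A\leftarrow x\rangle\varphi$ says that some outcome satisfies $\varphi$ (Beckers, 2025a, Theorem 5). His **exhaustivity assumption** is that we possess the set $S$ of all true statements of this form.

**Theorem** (Beckers, 2025b, Theorem 12). *The set $S$ determines the dependence graph $\mathcal G_S$. For each acyclic supergraph of $\mathcal G_S$, it determines a unique model with that graph whose true statements of the above form are exactly those in $S$.*

The model with graph $\mathcal G_S$ is the *default model* $M_S$. (I take $\mathcal G_S$ to be the dependence graph because the theorem requires this. Reading edges off Beckers's Definition 7 alone would miss the edge when $X=0$, $f_Y(0)=\{0\}$ and $f_Y(1)=\{0,1\}$.)

A family that identifies $M$ determines $S$, and so delivers the full conclusion of this theorem. I assume exhaustivity only for the experiments that are performed, and I count distinct experiments rather than repetitions. In a deterministic model each experiment is a single run. The relevant numbers are

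$$N_d=c\sum_{\substack{A\subseteq\mathcal V\\|A|\le d}}\ \prod_{X\in A}(q_X-1),\qquad N=N_{n-1}=c\Big(\prod_{X\in\mathcal V}q_X-\prod_{X\in\mathcal V}(q_X-1)\Big).$$

## 3. Informal Summary and Motivation

Nothing is gained by forcing a variable to take the only value it could have taken anyway. So each variable that we set should be moved away from the value it would have had, *given the other interventions*.

**Example 1 (Late Preemption).** The usual model of Suzy and Billy throwing rocks at a bottle (Halpern, 2016) has the equations $ST=1$, $BT=1$, $SH=ST$, $BH=BT\wedge\neg SH$ and $BS=SH\vee BH$. Billy's rock does not actually hit, so the useful experiment on $\{BH\}$ is $BH\leftarrow1$. Once Suzy's throw is prevented it does hit, so the useful experiment on $\{ST,BH\}$ is $ST\leftarrow0,BH\leftarrow0$.

This model admits 243 experiments. The results below show that a plan fixed in advance needs 80, whereas an adaptive learner needs at most 31. If the learner knows that no variable has more than two parents, 16 experiments of size at most two suffice.

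Nondeterminism creates two difficulties. First, the outcomes of an experiment no longer reveal the equations at those outcomes. Observing exactly $(0,0)$ and $(1,1)$ is compatible with either variable being unconstrained while the other copies it. Second, there is no longer a single value that a variable would have had. We have to select one, and the selections must respect a causal order that we do not know.

**Example 2.** Let $X=0$ and $Z\in\{0,1\}$. Let $Y\in\{0,1\}$ if $X=0$, and $Y=1-Z$ if $X=1$. Suppose we select the observation in which all three variables are $0$. Under $X\leftarrow1$, either $Y$ or $Z$ must change. We would like to keep $Z$ as it was, since it is not a descendant of $X$. But exchanging the roles of $Y$ and $Z$ gives a model that agrees on all experiments of size at most one.

Section 4 overcomes the first difficulty and Section 5 the second.

## 4. Identifying a Model

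A *code* $a$ assigns to each $Y\in\mathcal V$ an integer $a_Y$ modulo $q_Y$, which says how far $Y$ is to be moved. Its *support* $\operatorname{supp}a$ is the set of variables with $a_Y\ne0$, and its *weight* $|a|$ is the size of the support.

**Definition 3.** Fix a model $M$, an order for $M$, and a context $u$. An *anchoring of radius $d$* assigns a state $v(a)$ to each code of weight at most $d$, so that for every $Y$ the value $g_Y(a)=v(a)_Y-a_Y$ satisfies:

- **[A1.]** $g_Y(a)\in f_Y(u,v(a))$.
- **[A2.]** $g_Y(a)$ depends only on the coordinates of $a$ that precede $Y$.

The *anchored experiment* $e(a)$ sets the variables of $\operatorname{supp}a$ to their values in $v(a)$, in context $u$.

By A1, $v(a)$ is an outcome of $e(a)$. Anchorings always exist: go through the order and take $g_Y(a)$ to be the least permitted value. By A2, different codes give different experiments, so one anchoring per context gives $N_d$ experiments.

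For deterministic models, describing a state by its deviations from the equations is familiar from additive noise models and from the outmaps of Szabó and Welzl (2001). The following theorem shows that one selection of values suffices for a nondeterministic model, even against rivals with a different causal order.

**Theorem 4.** *Let $M\in\mathcal M_d$, and choose any anchoring of radius $d$ in each context. The resulting $N_d$ experiments, all of size at most $d$, identify $M$ in $\mathcal M_d$. In particular, every model is identified among all models by $N$ experiments.*

### 4.1. Optimality

The least size of an identifying family is a teaching complexity in the sense of Goldman and Kearns (1995). For each deterministic model it can be computed exactly, and it depends only on which variables are sinks.

**Theorem 5.** *Let $M$ be deterministic, with set of sinks $L$. The least number of experiments that identify $M$ among all models is*

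$$c\prod_{X\in\mathcal V\setminus L}q_X\ \Big(\prod_{X\in L}q_X-\prod_{X\in L}(q_X-1)\Big).$$

*The same number is needed to identify $M$ among deterministic models.*

Let $M_0$ be the model in which every endogenous variable is constantly $0$. Here $L=\mathcal V$, so $M_0$ needs $N$ experiments. Hence the bound $N$ in Theorem 4 is exact for every signature.

**Theorem 6.** *Let $E$ be a family of experiments of size at most $d$.*

1. *If $E$ identifies $M_0$ in $\mathcal M_d$, then $E$ contains at least $c\sum_{|A|=d}\prod_{X\in A}(q_X-1)$ experiments of size exactly $d$.*
2. *$E$ identifies every member of $\mathcal M_d$ in $\mathcal M_d$ iff it contains all experiments of size $d$.*

Thus the size bound $d$ in Theorem 4 cannot be lowered. If all endogenous variables have $q$ values and $d$ is fixed, the lower bound in part 1 is $c\binom nd(q-1)^d$, and $N_d$ exceeds it only by a factor $1+O(1/n)$. By part 2, a plan that does not adapt to the model needs $c\binom ndq^d$ experiments. For unrestricted binary models this is $n2^{n-1}$ per context.

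## 5. The Cost of Causal Discovery

Anchorings depend on the model, so it remains to find one. A *learner* for $\mathcal M_d$ knows the signature and $d$. It chooses each experiment in light of the earlier results, and must end with a model equivalent to the true one. The experiments it performs therefore identify the true model, and the lower bounds above apply to it.

The ambiguity of Example 2 can be resolved by setting just one more variable.

**Proposition 7.** *Suppose $M$ and $M'$ agree on an experiment $e$ in context $u$, and on every experiment obtained from $e$ by setting one more variable. Then $f_Y(u,w)=f'_Y(u,w)$ for every outcome $w$ of $e$ and every $Y$ that is free in $e$.*

Doing this after every experiment would be too expensive. Instead, the learner predicts each anchor from the ancestors it has found so far, and spends extra experiments only when the prediction fails. Every failure reveals a new ancestor. The device of adding relevant variables only after a mistake is due to Blum et al. (1995).

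**Theorem 8.**

1. *There is a learner for $\mathcal M_d$ that uses only experiments of size at most $d$. It performs at most $N_d$ of them if the true model is deterministic, and at most $N_d+\binom n2\sum_{Y\in\mathcal V}q_Y$ in general.*
2. *There is a learner for all models that performs at most $N$ experiments if the true model is deterministic, and at most $N+(n-2)\binom n2$ in general. It performs at most $N$ on every model if*

$$c\prod_{Y\in\mathcal V\setminus\{X\}}(q_Y-1)\ \ge\ (n-1)(n-2)\quad\text{for all }X\in\mathcal V.\tag{$*$}$$

Neither learner is told whether the model is deterministic. The additive terms do not grow with the number of contexts. For fixed $q$ and fixed $d\ge4$, the additive term in part 1 is of lower order than $N_d$.

Since $2^{n-1}\ge(n-1)(n-2)$, condition $(*)$ holds whenever all endogenous variables have at least three values. It also holds whenever there are at least $(n-1)(n-2)$ contexts, as when each endogenous variable has its own exogenous variable. In all these cases the worst-case cost of discovery is exactly $N$, with or without determinism.

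## 6. Actual Causation

Take $\mathcal U=\emptyset$, and let $v$ be an outcome of the empty intervention. The *actualized refinement* $M^v$ replaces each $f_Y$, at the actual values of its arguments, by $\{v_Y\}$. A *structural simplification* deletes edges from the model's graph, in such a way that $Z$ is no longer an ancestor of $Y$ for any deleted edge $Z\to Y$. Each function is then replaced by its union over the values of the deleted arguments.

**Definition 9** (Beckers, 2025b). For $X\ne Y$, the event $X=v_X$ is an *actual cause* of $Y=v_Y$ in $(M,v)$ if there is a model $M_2$ such that $M_2^v$ is a structural simplification of $M^v$, and some intervention $X\leftarrow x'$ has an outcome in $M_2^v$ with $Y\ne v_Y$.

In a deterministic model, $\sum_X(q_X-1)$ experiments settle all counterfactual dependence in the observed world. Actual causation is far more demanding.

**Theorem 10.** *Let $\mathcal U=\emptyset$. Suppose the true model is known to be deterministic and its actual state has been observed. Determining all actual causes in that state takes exactly $N-1$ further experiments in the worst case. The same number is needed just to decide whether there is any actual cause.*

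## 7. Conclusion

The default model can be recovered from $N$ experiments, and no smaller number works for all models. For sparse models, the interventions need be no larger than the parent sets. Theorem 10 also gives a quantitative form to Beckers's view that statements of actual causation are informative about a model: in the worst case, establishing them takes as many experiments as establishing the model.

Two gaps remain. For nondeterministic models whose signature violates $(*)$, I have determined the cost of identification exactly, but the cost of learning only up to the additive term $(n-2)\binom n2$. For $d<n-1$, the bounds match only in their leading term, and for learning nondeterministic models I claim this match only when $d\ge4$.

## Appendix: Proofs of Theorems

The outcomes of an experiment are generated by going through an order for the model and choosing a permitted value for each free variable. Since the sets of permitted values are nonempty, every initial segment of such choices can be completed. This gives the following fact.

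**(F)** If $w$ is an outcome and $Y$ is free, then $f_Y(u,w)$ is the set of values of $Y$ in the outcomes that agree with $w$ before $Y$. This holds for every order for the model.

Throughout, $f'_Y$ denotes the function of $Y$ in $M'$.

### Proof of Theorem 4

Contexts can be handled separately, so fix one and drop it from the notation. I prove a stronger claim, for all $d\ge0$, by induction on the number of variables.

**Claim.** *Let $v$ be an anchoring of radius $d$ for $M$. Suppose that for each $Y$, either $f_Y=f'_Y$ or each of the two functions depends on at most $d$ variables. If $M$ and $M'$ agree on all anchored experiments, then they are equivalent.*

With no variables there is nothing to prove. For the induction step we need a covering property.

**(C)** For every set $P$ of at most $d$ variables and every state $w$, some code $a$ with $\operatorname{supp}a\subseteq P$ satisfies $v(a)_P=w_P$.

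To see this, start with $a=0$, go through $P$ in order, and put $a_Y=w_Y-g_Y(a)$. By A2, this makes $v(a)_Y=w_Y$ and leaves earlier variables unchanged.

Let $X$ be the first variable in the order of the anchoring. Then $f_X$ is constant, and $g_X$ is a constant $x_0\in f_X$. Write $M[x]$ and $M'[x]$ for the *slices* obtained by substituting $X=x$ into the other equations. For each $j$, restricting $v$ to the codes with $a_X=j$ and dropping $X$ gives an anchoring for $M[x_0+j]$. Its radius is $d$ if $j=0$, and $d-1$ if $j\ne0$ and $d\ge1$.

*Step 1: $x_0\in f'_X(w)$ for every $w$.* This is clear if $f'_X=f_X$. Otherwise $f'_X$ depends on a set $P$ of at most $d$ variables, with $X\notin P$. Take $a$ from (C). The state $v(a)$ is an outcome of $e(a)$ in $M$, and hence in $M'$. Since $X$ is free, $x_0\in f'_X(v(a))=f'_X(w)$.

*Step 2: $M[x_0]$ and $M'[x_0]$ are equivalent.* Let $a_X=0$. Both models always permit $X=x_0$. So in both, the outcomes of $e(a)$ with $X=x_0$ are exactly the outcomes of the corresponding experiment in the slice. The two slices therefore agree on an anchoring of radius $d$, and the induction hypothesis applies.

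*Step 3: $f_Y=f'_Y$ for every $Y\ne X$.* Consider any $Y\neq X$ for which the functions differ. By Step 2 they coincide when $X=x_0$, so one of them, say $h$, depends on $X$. Hence $d\ge1$, and every slice of $h$ depends on at most $d-1$ variables. The same bound holds for the other function: either it also depends on $X$, or all its slices equal the slice of $h$ at $x_0$.

If $d=0$, there is thus no such $Y$. If $d\ge1$ and $j\ne0$, then $M[x_0+j]$ and $M'[x_0+j]$ satisfy the Claim's hypothesis on functions with $d-1$ in place of $d$. They also agree on an anchoring of radius $d-1$, because the experiments $e(a)$ with $a_X=j$ set $X$ to $x_0+j$. By induction, all slices are equivalent.

*Step 4: $f'_X=f_X$.* Since $f_X$ is constant and all other functions coincide, any order for $M'$ is also an order for $M$. Suppose $f'_X(w)\ne f_X$ for some $w$, and take $a$ as in Step 1. Applying (F) to $e(a)$ in both models, with this common order, gives $f_X=f'_X(v(a))=f'_X(w)$. This is a contradiction. ∎

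### Proof of Theorem 5

Say that $Y$ *obeys* its equation in $(u,w)$ if $f_Y(u,w)=\{w_Y\}$. Call a world *critical* if some sink obeys its equation there. The context and the values of the non-sinks prescribe one value for each sink. So the number in the theorem is the number of critical worlds.

*Lower bound.* Let a sink $Y$ obey its equation in $(u,w)$. Change $f_Y$ to a different singleton at the worlds that agree with $(u,w)$ off $Y$. Since $Y$ has no children, this gives an acyclic deterministic model that is not equivalent to $M$.

An experiment can distinguish the two only if its context is $u$, it leaves $Y$ free, and its outcome in $M$ agrees with $w$ off $Y$. That outcome is then $w$. Each experiment has just one outcome in $M$, so each critical world needs its own experiment.

*Upper bound.* For each critical $(u,w)$, take the experiment in context $u$ that sets exactly the disobeying variables to their values in $w$. Its only outcome is $w$. If $M'$ agrees with $M$ on these experiments, then (F) gives

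$$f'_Y(u,w)=f_Y(u,w)\quad\text{whenever $(u,w)$ is critical and $Y$ obeys its equation there.}\tag{1}$$

I show that $f'_Y=f_Y$ by backward induction along an order for $M$. Take any world $(u,w)$ and reset $Y$ to its prescribed value. If $Y$ is not a sink, choose a sink $Z$ that descends from $Y$, and then reset $Z$ to its prescribed value too. The resulting world $(u,w^*)$ is critical, and $Y$ obeys its equation there.

By the induction hypothesis, a path from $Y$ to $Z$ in $M$ is also a path in $M'$. By acyclicity, neither $f_Y$ nor $f'_Y$ depends on a variable that was reset. So (1) yields

$$f'_Y(u,w)=f'_Y(u,w^*)=f_Y(u,w^*)=f_Y(u,w).\qquad∎$$

### Proof of Theorem 6

Let $e=(u,A\leftarrow x)$ have size $d$. Take a model in which every endogenous variable is constant, with constants that differ from $x$ at every member of $A$. Choose $Y\notin A$, and modify the model so that $Y$ takes another value exactly when the context is $u$ and $A=x$. Both models are in $\mathcal M_d$.

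An experiment that distinguishes them must set all of $A$ to $x$ in context $u$. If its size is at most $d$, it is $e$. This proves necessity in part 2. When $x$ has no zero coordinate we can start from $M_0$, which proves part 1.

For sufficiency in part 2, let $e$ have size less than $d$, so that at least two variables are free. A state $w$ that extends the assignment of $e$ is an outcome of $e$ iff, for every free $Y$, it is an outcome of $e$ extended by $Y\leftarrow w_Y$. By downward induction, the experiments of size $d$ determine the outcomes of all smaller ones. Theorem 4 now applies. ∎

### Proof of Proposition 7

Substitute the context and the values set by $e$ into both models, so that $e$ becomes the empty intervention. Let $R$ be its set of outcomes. Let $<$ and $<'$ be orders for $M$ and $M'$.

Proceed by induction along $<$. Fix $Y$, let $P=\{Z:Z<Y\}$, and assume that $f_Z=f'_Z$ on $R$ for all $Z\in P$.

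**Claim.** *Let $r\in R$ and $y\in f'_Y(r)$. Let $t$ be a state with $t_Z\in f_Z(t)$ for all $Z\in P$, and with $t_Z=r_Z$ for those $Z\in P$ that satisfy $Z<'Y$. Then $y\in f_Y(t)$.*

To prove this, build an outcome $s$ in $M'$ along $<'$. Copy $r$ before $Y$, choose $y$ for $Y$, and for each later $Z\in P$ choose $t_Z$ whenever it is permitted. Then $s\in R$.

Suppose $s$ and $t$ differ on $P$, and let $Z$ be the $<$-first variable at which they do. Then $Y<'Z$, and

$$f'_Z(s)=f_Z(s)=f_Z(t)\ni t_Z.$$

So $t_Z$ would have been chosen, a contradiction. Hence $s_P=t_P$, and $y\in f_Y(s)=f_Y(t)$. This proves the Claim.

Now let $w\in R$. Taking $r=t=w$ gives $f'_Y(w)\subseteq f_Y(w)$.

Conversely, let $y\in f_Y(w)$. By (F), some $r\in R$ has $r_P=w_P$ and $r_Y=y$. Thus $y\in f'_Y(r)$. Let $t$ be an outcome of $Y\leftarrow y$ in $M'$ that agrees with $w$ on all $Z<'Y$. It is also an outcome of $Y\leftarrow y$ in $M$, so $t_Z\in f_Z(t)$ for all $Z\ne Y$. The Claim gives $y\in f_Y(t)$. Therefore $t\in R$, and so $y\in f'_Y(t)=f'_Y(w)$. ∎

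### Proof of Theorem 8

**The learner.** For a set $K$ of variables, let $a|K$ be the code that equals $a$ on $K$ and is zero elsewhere. The learner treats the pairs $(u,a)$ with $|a|\le d$ by increasing weight, finishing each weight in all contexts before starting the next. For $|a|<d$ it chooses a state $v(a)$, and thereby the values $g_Y(a)=v(a)_Y-a_Y$. I suppress the context in $v$, $g$ and $f$.

The learner also keeps sets $K_Y$ of known ancestors. These are initially empty and are shared by all contexts. For every $Y$, and every code $b$ whose state has been chosen, it maintains:

- **[I1.]** $K_Y\subseteq An(Y)$.
- **[I2.]** $g_Y(b)=g_Y(b|K_Y)$.
- **[I3.]** $g_Y(b)\in f_Y(v(b))$.

To treat $a$, let $C=\{Y:\operatorname{supp}a\subseteq K_Y\}$. For $Y\notin C$, the code $a|K_Y$ has smaller weight than $a$, so we can form the predictions

$$\hat g_Y=g_Y(a|K_Y),\qquad \hat v_Y=\hat g_Y+a_Y.$$

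By I1, $C$ is disjoint from $\operatorname{supp}a$. The learner performs the experiment $e$ that sets $\operatorname{supp}a$ to the values $\hat v$. If $|a|=d$, it moves on. Otherwise it proceeds as follows.

1. If some outcome of $e$ agrees with $\hat v$ outside $C$, it takes that outcome as $v(a)$.
2. If not, it *searches* for a variable $Y\notin C$ with $\operatorname{supp}a\subseteq An(Y)$. It adds $\operatorname{supp}a$ to $K_Y$, which puts $Y$ into $C$, and returns to step 1.

A search leaves the predictions for the other variables unchanged. Each search enlarges $C$, so the loop ends.

**Which predictions are reliable.** For the analysis, let

$$O=\{Y:\operatorname{supp}a\not\subseteq An(Y)\}.$$

This set contains $\operatorname{supp}a$, is disjoint from $C$, and is closed under taking ancestors. A search has to find a variable outside $C\cup O$.

**(P)** If $Y\in O$, then $\hat g_Y=g_Y(a|An(Y))$, and $\hat g_Y\in f_Y(w)$ for every state $w$ that agrees with $\hat v$ on $An(Y)$.

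Indeed, $b=a|An(Y)$ has smaller weight than $a$. For $Z\in An(Y)\cup\{Y\}$ we have $K_Z\subseteq An(Y)$, so I2 gives $g_Z(b)=g_Z(a|K_Z)=\hat g_Z$. Hence $v(b)$ agrees with $\hat v$ on $An(Y)$. By I3, $\hat g_Y=g_Y(b)\in f_Y(v(b))=f_Y(w)$.

Call an outcome $w$ of $e$ *conservative* if, for each free $Y\notin C$, we have $w_Y=\hat v_Y$ whenever $\hat v_Y\in f_Y(w)$. Such an outcome exists, because it can be built along an order for $M$. By (P) and induction along that order, every conservative outcome agrees with $\hat v$ on $O$.

**Three ways to search.** Suppose no outcome of $e$ agrees with $\hat v$ outside $C$. Then $a\ne0$, since $C=\mathcal V$ for $a=0$.

*(S1) With no experiments, if $e$ has a single outcome.* That outcome is conservative. It differs from $\hat v$ at some $Y\notin C$, and any such $Y$ lies outside $O$.

*(S2) With at most $\sum_Yq_Y$ experiments of size $|a|+1\le d$.* Perform all extensions of $e$ by one variable. By Proposition 7, their results determine $f_Y(w)$ for all outcomes $w$ of $e$ and all free $Y$. So the learner can pick out a conservative outcome and proceed as in (S1).

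*(S3) With at most $n-2$ experiments of unrestricted size.* First obtain a state $w$ that agrees with $\hat v$ outside $C$ and has $w_Y\in f_Y(w)$ for all $Y\in C$. If $C=\emptyset$, take $w=\hat v$. Otherwise take any outcome of the experiment that sets $\mathcal V\setminus C$ to $\hat v$.

Since $w$ is not an outcome of $e$, some $Y\notin C\cup\operatorname{supp}a$ has $w_Y\notin f_Y(w)$. By (P), any such $Y$ lies outside $O$. A candidate $Y$ is tested by setting all other variables to their values in $w$, and the last candidate needs no test. There are at most $n-1-|C|$ candidates. So the total is at most $n-2$ experiments, whether or not $C$ is empty.

**The invariants.** Searches preserve I1. If $K_Y$ grows to $K'_Y$, then for every code $b$ whose state has been chosen,

$$g_Y(b|K'_Y)=g_Y(b|K_Y)=g_Y(b),$$

by I2 applied to $b|K'_Y$ and to $b$. So searches preserve I2, and they do not affect I3.

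Now consider the choice of $v(a)$. Here I2 is trivial for $Y\in C$, and holds for $Y\notin C$ because $g_Y(a)=\hat g_Y$. I3 holds for free variables because $v(a)$ is an outcome, and for the variables of $\operatorname{supp}a$ by (P).

**Correctness.** For codes of weight $d$, let $v(a)$ be any conservative outcome. The learner need not know this state. A1 holds for it by the argument just given for I3.

Every code of weight at most $d$ satisfies $g_Y(a)=g_Y(a|An(Y))$. This follows from (P) if $Y\in O$, and is trivial otherwise. Hence A2 holds for any order for $M$.

The learner has thus performed the experiments of an anchoring of radius $d$ in every context. By Theorem 4, it may output any member of $\mathcal M_d$ that fits the results.

**Counting for part 1.** Use (S1) when it applies and (S2) otherwise. Each search adds a new pair $(X,Y)$ with $X\in K_Y$. By I1 and acyclicity, there are at most $\binom n2$ such pairs over the entire run. In a deterministic model (S1) always applies. Both bounds follow.

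**Counting for part 2.** Take $d=n-1$, and use (S1) when it applies and (S3) otherwise. The first two bounds follow as in part 1. For the third, I show that some experiments of weight $n-1$ can be omitted. All searches are over before this weight is reached. Let $K=\bigcup_YK_Y$ at that point.

Suppose the only zero coordinate of $a$ is $X$, and that $X\in K_Y$. Obtain $b$ from $a$ by putting $b_Y=0$. The experiment $e(b)$ has already been performed. The set $An(X)$ contains neither $X$ nor $Y$, so both $e(a)$ and $e(b)$ set every $Z\in An(X)$. They set it to the same value, since $K_Z\subseteq An(X)$ gives

$$g_Z(a|K_Z)+a_Z=g_Z(b|K_Z)+b_Z=v(b)_Z.$$

So $X$ has the same possible values in both experiments. As $X$ is the only free variable in $e(a)$, the outcomes of $e(a)$ are already known and the learner omits it.

This saves $c\prod_{Y\ne X}(q_Y-1)$ experiments for each $X\in K$. Charge each search to a variable $X$ that it newly added to some $K_Y$. Each $X\in K$ is charged at most $n-1$ times, for at most $(n-1)(n-2)$ experiments in all. Under $(*)$ the savings cover these charges, and the total is at most $N$. ∎

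### Proof of Theorem 10

The first experiment of the learner in Theorem 8(2) is the empty intervention, whose outcome has already been observed. So $N-1$ further experiments determine the functions. For a deterministic model these determine the graph, and hence all actual causes.

For the lower bound, let the true model be $M_0$. Its actual state is $0$. It has no edges, so nothing in it is an actual cause.

There are $N-1$ states $w\ne0$ with at least one zero coordinate. For each of them choose $Y$ with $w_Y=0$. Define $M_w$ from $M_0$ by letting $Y=1$ exactly when all other variables have their values in $w$, and $Y=0$ otherwise. The actual state of $M_w$ is also $0$.

Choose $X$ with $w_X\ne0$, and delete every edge of $M_w$ except $X\to Y$. This is a structural simplification. Its function for $Y$ takes the value $\{0\}$ at $X=0$, so the simplified model equals its own actualized refinement. At $X=w_X$ it permits $Y=1$. Hence $X=0$ is an actual cause of $Y=0$ in $M_w$.

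An experiment distinguishes $M_w$ from $M_0$ only if its outcome in $M_0$ is $w$. Ruling out all the models $M_w$ therefore takes at least $N-1$ experiments. ∎
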